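\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfV}{\bm{V}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfZ}{\bm{Z}}
\allowdisplaybreaks

\begin{document}

\title[LAN and Optimal Threshold Functions]{Local Asymptotic Normality and Optimal Threshold Functions in $\delta$-Neighborhoods of Generalized Pareto Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{af11} proved local asymptotic normality (LAN) for the exceedances of iid processes over a constant threshold in the moving maximum model of \citet{dhp06}. They obtained an estimator of the dependence parameter $\beta$ that is efficient for this threshold, and they asked whether every kernel density $\psi$ has an optimal threshold function.

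We extend their theorem to arbitrary threshold functions, with necessary and sufficient conditions, and we answer their question. The constant is optimal for all log-concave densities and all Student densities. In general no threshold function is optimal for all $\beta$, and the constant can lose an unbounded factor in variance. We also derive a variance bound that holds even if each threshold function is chosen from the preceding data. A two-stage estimator attains it for all $\beta$ if $\psi$ has a continuous negative derivative on $(0,\infty)$, and for all but countably many $\beta$ otherwise.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bfV=(V_t)_{t\in[0,1]}$ be a \textit{standard generalized Pareto process} (GPP), in the sense of \citet{bhz08}, that belongs to the moving maximum model of \citet{dhp06}. For a nonpositive function $f$ with small sup-norm and finitely many discontinuities, its survival probability is
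\[
P(\bfV>f)=T(f,\beta):=\int_{-\infty}^\infty\inf_{t\in[0,1]}\bigl(\abs{f(t)}\psi(s-\beta t)\bigr)\,ds;
\]
see \citet[Corollary 2.2]{af11}. Inequalities between functions are read pointwise. The parameter $\beta>0$ is unknown. The known probability density $\psi$ is continuous, positive, even, and strictly decreasing on $[0,\infty)$. We write $\Psi$ for its distribution function, $R(x):=\Psi(-x)/\psi(x)$ for its Mills ratio, and
\[
\vartheta(\beta):=T(-1,\beta)=2\Psi(-\beta/2).
\]

\Citet{dhp06} estimated $\beta$ from finitely many sites for the normal, the Laplace and the Student densities, and \citet{falk11} proved local asymptotic normality (LAN) of the exceedances at such sites. \citet{af11} passed to $n$ independent processes on $[0,1]$ from a $\delta$-neighborhood of $\bfV$. Their main theorem is LAN of the point process of exceedances over a \textit{constant} threshold $-c_n$. It shows that, for these data and at the rate $(nc_n)^{1/2}$, the least asymptotic variance of a regular estimator of $\beta$ is $1/I_1(\beta)$, where
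\begin{equation}\label{eq:I1}
I_1(\beta):=\frac{\psi^2(\beta/2)}{\vartheta(\beta)}=\frac{\psi(\beta/2)}{2R(\beta/2)}.
\end{equation}
They observed that a nonconstant threshold may carry no information at all. At the end of their Section~3 they posed the problem whether each $\psi$ has an optimal threshold function $f_\psi$. The subsequent LAN results of \citet{af12} concern tests, again with constant thresholds.

Here we treat all thresholds $c_nf$ with $\norm f_\infty\le1$. Some normalization is needed because information is proportional to the size of $f$. The sup-norm is the natural one, since it delimits the region where the GPP model applies. We also consider normalization by the expected number of exceedances.

Section~\ref{sec:aux} studies $T$ through the level sets of its integrand. Section~\ref{sec:est} solves the problem of the optimal threshold function (Theorem~\ref{thm:optimal}). Only the constant can be optimal for all $\beta$. It is optimal for a class of densities that contains all log-concave and all Student densities. On the other hand, there is a $\psi$ for which \textit{every} threshold function has efficiency arbitrarily close to zero at suitable $\beta$. Section~\ref{sec:lan} gives necessary and sufficient conditions for LAN with an arbitrary threshold function (Theorem~\ref{thm:lan}); the theorem of \citet{af11} follows as a special case. We then determine the variance bound over all threshold functions, including sequentially chosen ones, and construct an estimator that attains it (Theorem~\ref{thm:efficient}).

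Two ingredients have close precedents. \citet{falk98} and \citet{fl98} characterized when the number of observations in a shrinking set is a central sequence. Part (i) of Theorem~\ref{thm:lan} is a Hellinger form of such a criterion and is proved by standard means. For a location parameter and sequentially chosen one-bit measurements, \citet{kd22} proved an information bound and attained it adaptively. Theorem~\ref{thm:efficient} follows the same pattern: van Trees' inequality, and a two-stage estimator. The new element is the analysis of the information as a functional of the threshold function.

\section{Auxiliary Results and Tools}\label{sec:aux}

By a \textit{threshold function} we mean an element of
\[
\F:=\set{f:[0,1]\to[-1,0)\ :\ f\text{ is upper semicontinuous}}.
\]
This loses nothing among functions with values in $[-1,0]$. If $\sup f=0$, then $T(f,\cdot)=0$. If $\sup f<0$, then passing to the upper semicontinuous envelope changes neither $T(f,\cdot)$ nor the functional
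\[
S_f(x):=\sup_{t\in[0,1]}\frac{x(t)}{f(t)},\qquad x\in C[0,1],\ x\le0 .
\]
For $f\in\F$ this supremum is attained, so $S_f(x)<c$ is equivalent to $x>cf$. Put
\[
a=a(f):=\min_t\abs{f(t)}>0,\qquad G_f:=\set{(t,v)\in[0,1]^2:\ v\ge\abs{f(t)}}.
\]
We metrize $\F$ by the Hausdorff distance between the compact sets $G_f$. A Hausdorff limit of such sets contains $[0,1]\times\set1$ and is closed under increasing $v$ up to $1$. Hence $\set{f\in\F:a(f)\ge\varepsilon}$ is compact for each $\varepsilon>0$.

For $f\in\F$ and $\beta\ge 0$ let
\[
h(s):=\min_{(t,v)\in G_f}v\,\psi(s-\beta t),\qquad m:=\max_s h(s),
\]
so that $T(f,\beta)=\int h$. The maximum is attained in $[0,\beta]$, because $h$ increases on $(-\infty,0]$ and decreases on $[\beta,\infty)$. Let $w:(0,\psi(0)]\to[0,\infty)$ be the inverse of $\psi$ on $[0,\infty)$. For $0<y\le a\psi(0)$ we have $h(s)>y$ if and only if $A(y)<s<B(y)$, where
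\[
A(y):=\max_{(t,v)\in G_f}\bigl(\beta t-w(y/v)\bigr),\qquad
B(y):=\min_{(t,v)\in G_f}\bigl(\beta t+w(y/v)\bigr).
\]
Let $D_+(y)$ and $D_-(y)$ be the largest and the smallest value of $t'-t$, where $(t',v')$ ranges over the points attaining $A(y)$ and $(t,v)$ over those attaining $B(y)$.

\begin{lemma}\label{lem:T}
\begin{itemize}
\item[(i)] The function $T(f,\cdot)$ is nonincreasing and Lipschitz on $[0,\infty)$, and $a\vartheta(\beta)\le T(f,\beta)\le T(f,0)=a$.
\item[(ii)] At each $\beta>0$ it has a right derivative $-M_+(f,\beta)$ and a left derivative $-M_-(f,\beta)$, where
\[
M_\pm=\int_0^mD_\pm(y)\,dy,\qquad 0\le M_-\le M_+\le m\le\min\bigl(\psi(\beta/2),a\psi(0)\bigr).
\]
\item[(iii)] On $\F\times(0,\infty)$, $T$ is continuous, $M_+$ is upper semicontinuous and $M_-$ is lower semicontinuous.
\item[(iv)] $M_\pm(f,\beta')\to M_+(f,\beta)$ as $\beta'\downarrow\beta$.
\end{itemize}
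\end{lemma}

\begin{proof}
Integration over level sets gives $T(f,\beta)=\int_0^{a\psi(0)}\max(\ell(y,\beta),0)\,dy$, with
\[
\ell(y,\beta):=B(y)-A(y)=\min_{(t,v),(t',v')\in G_f}\bigl(w(y/v)+w(y/v')-\beta(t'-t)\bigr).
\]
Interchanging the two points shows that minimizers satisfy $t'\ge t$ if $\beta>0$. Thus $\ell(y,\cdot)$ is concave, nonincreasing and Lipschitz with constant one. Together with $\abs f\ge a$ this gives (i).

The one-sided derivatives of the minimum of a compact family of affine functions are the extreme slopes of the minimizing members \citep{dan66}. For $\ell(y,\cdot)$ they equal $-D_\pm(y)$. The function $\ell(\cdot,\beta)$ is strictly decreasing and is positive exactly for $y<m$, so it is negative for $y>m$. Dominated convergence yields the formula in (ii). The bounds on $m$ follow from $h(s)\le\min(\psi(s),\psi(s-\beta),a\psi(0))$.

If $(f_j,\beta_j)\to(f,\beta)$, then the corresponding functions $h_j\le\psi$ converge uniformly to $h$. Hence $T$ and $m$ are continuous. For $y<m$, cluster points of minimizers in the definition of $\ell$ are minimizers for $(f,\beta)$. So $D_+(y)$ is upper and $D_-(y)$ is lower semicontinuous, and Fatou's lemma gives (iii). Finally, both one-sided derivatives of a concave function at $\beta'$ tend to its right derivative at $\beta$ as $\beta'\downarrow\beta$. This proves (iv).
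\end{proof}

We shall use twice that, for any real function $u$ on $(0,\infty)$,
\begin{equation}\label{eq:countable}
\Bigl\{\beta:\ u(\beta)<\liminf_{\beta'\downarrow\beta}u(\beta')\Bigr\}\quad\text{is countable.}
\end{equation}
Indeed, for each such $\beta$ there are rationals $q$ and $r>\beta$ with $u(\beta)<q$ and $u>q$ on $(\beta,r)$, and the pair $(q,r)$ determines $\beta$.

In what follows $\phi(x):=\log(\psi(0)/\psi(x))$, $x\ge0$, and $W:=\phi^{-1}$. Thus $W(z)=w(\psi(0)e^{-z})$.

\begin{lemma}\label{lem:diff}
For each $f\in\F$ we have $M_-(f,\beta)=M_+(f,\beta)$ for all but countably many $\beta$. If $\log\psi$ is strictly concave, equality holds for all $\beta>0$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:T}(iv) and \eqref{eq:countable}. In the second case $W$ is strictly concave. Hence $w(y_2/v)-w(y_1/v)$ is strictly decreasing in $v$ for $y_2<y_1<m$. If $(t_i,v_i)$ attains $B(y_i)$, $i=1,2$, then adding the two minimality inequalities gives $v_2\ge v_1$. The sets of minimizing $v$ are therefore ordered, and all but countably many are singletons. Moreover $v$ determines $t$ through $\beta t=B(y)-w(y/v)$. The same holds for $A$, so $D_-=D_+$ almost everywhere.
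\end{proof}

The next lemma is the key to the optimality of constant thresholds. It uses the shape condition
\begin{equation}\label{cond:S}\tag{S}
\begin{gathered}
\log\psi\text{ is concave, or there is }\kappa\in(0,1)\text{ such that, on }[0,\infty),\\
\psi^{-\kappa}\text{ is convex and }x\psi^\kappa(x)\text{ is nondecreasing.}
\end{gathered}
\end{equation}
The Student density with $\nu>0$ degrees of freedom satisfies \eqref{cond:S} with $\kappa=1/(\nu+1)$, since $\psi^{-\kappa}$ is then a multiple of $(\nu+x^2)^{1/2}$.

\begin{lemma}\label{lem:S}
Suppose \eqref{cond:S}, and let $f\in\F$ and $\beta>0$.
\begin{itemize}
\item[(i)] If $s_0\in[0,\beta]$ maximizes $h$, then $T(f,\beta)\ge M_+(f,\beta)\bigl(R(s_0)+R(\beta-s_0)\bigr)$.
\item[(ii)] The function $F(s):=(R(s)+R(\beta-s))/\psi(s)$ is increasing on $[\beta/2,\beta]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\kappa:=0$ in the log-concave case. The function $\phi$ is locally Lipschitz on $(0,\infty)$ and has a positive left derivative $\phi'$. Let $\rho:=1/\phi'$. We claim that
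\begin{equation}\label{eq:rho}
\rho(x)=\kappa x+\rho_0(x),\qquad\text{with }\rho_0\ge0\text{ nonincreasing.}
\end{equation}
This is clear for $\kappa=0$. For $\kappa>0$ put $\chi:=\psi^{-\kappa}$, so that $\rho=\kappa\chi/\chi'$. For $x_1<x_2$, convexity gives $\chi(x_2)\le\chi(x_1)+\chi'(x_2)(x_2-x_1)$ and $\chi'(x_2)\ge\chi'(x_1)$. Hence $\rho(x_2)\le\rho(x_1)+\kappa(x_2-x_1)$. Also $\rho(x)\ge\kappa x$, because $\chi(x)/x$ is nonincreasing. This proves \eqref{eq:rho}. From
\[
\Psi(-x)=\int_x^\infty\rho\abs{\psi'}=\kappa\bigl(x\psi(x)+\Psi(-x)\bigr)+\int_x^\infty\rho_0\abs{\psi'}
\]
we obtain
\begin{equation}\label{eq:R}
\kappa x\le(1-\kappa)R(x)\le\rho(x),\qquad x>0.
\end{equation}

(i) For $y<m$ let $t_B(y)$ be the smallest $t$ attaining $B(y)$, and $t_A(y)$ the largest $t$ attaining $A(y)$. These functions are semicontinuous, and $D_+=t_A-t_B$. For $z>0$ put
\[
x(z):=B(me^{-z}),\qquad t(z):=t_B(me^{-z}).
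\]
The function $x$ is increasing and exceeds $s_0$. Fix $z$, and let $(t(z),v)$ attain $B(me^{-z})$. Then
\[
x(z')\le\beta t(z)+w(me^{-z'}/v),\qquad 0<z'\le z,
\]
with equality at $z'=z$. The right-hand side has left derivative $\rho(u)$ at $z$, where $u:=x(z)-\beta t(z)\in(0,x(z)]$. By \eqref{eq:rho}, for almost all $z$,
\[
x'(z)\ge\kappa x(z)-\kappa\beta t(z)+\rho_0(x(z)).
\]
To remove the middle term, consider the increasing function
\[
\tilde x(z):=x(z)+\kappa\beta\int_0^ze^{\kappa(z-r)}t(r)\,dr\ \ge\ x(z).
\]
It satisfies $\tilde x'\ge\kappa\tilde x+\rho_0(x)\ge\rho(\tilde x)$ almost everywhere. So the increasing function $\phi\circ\tilde x$ has derivative at least one almost everywhere. Consequently $\phi(\tilde x(z))\ge\phi(s_0)+z$, that is, $\tilde x(z)\ge w(\psi(s_0)e^{-z})$. Multiply by $me^{-z}$ and integrate. Since $\int_0^{\psi(s_0)}w=\psi(s_0)(s_0+R(s_0))$, Fubini's theorem gives
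\[
\int_0^mB(y)\,dy+\frac{\kappa\beta}{1-\kappa}\int_0^mt_B(y)\,dy\ge m\bigl(s_0+R(s_0)\bigr).
\]
Replacing $f$ by $f(1-\cdot)$ turns $B$, $t_B$, $s_0$ into $\beta-A$, $1-t_A$, $\beta-s_0$. We add the two resulting inequalities and obtain, with $\Sigma:=R(s_0)+R(\beta-s_0)$,
\[
T+\frac{\kappa\beta}{1-\kappa}(m-M_+)\ge m\Sigma.
\]
By \eqref{eq:R} we have $\kappa\beta/(1-\kappa)\le\Sigma$. As $M_+\le m$, it follows that $T\ge M_+\Sigma$.

(ii) The function $F$ is continuous, and locally Lipschitz on $(\beta/2,\beta)$. Put $u:=\beta-s<s$. From $R'=R/\rho-1$, \eqref{eq:rho} and \eqref{eq:R} we get, almost everywhere,
\[
\rho(s)\psi(s)F'(s)=2R(s)-\frac{R(u)}{\rho(u)}\bigl(\rho(s)-\rho(u)\bigr)
\ge2R(s)-\frac{\kappa s}{1-\kappa}\ge R(s)>0.\qedhere
\]
\end{proof}

\section{Estimation of $\beta$ with a Threshold Function}\label{sec:est}

Let $\bfX^{(1)},\dots,\bfX^{(n)}$ be independent copies of a continuous process $\bfX\le0$ with law $P_\beta$. From now on
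\[
0<c_n\to0,\qquad k_n:=nc_n\to\infty .
\]
We use the $\delta$-neighborhood condition of \citet{af11} in the form
\begin{equation}\label{cond:C}\tag{C}
P_\beta(\bfX>cf)=c\,T(f,\beta)\bigl(1+O(c^\delta)\bigr),\qquad c\downarrow0,
\end{equation}
with some $\delta>0$. Uniformity in $f$ or $\beta$ is assumed only where stated. Define
\[
\widehat T_{f,n}:=\frac1{k_n}\sum_{i=1}^n1\bigl(\bfX^{(i)}>c_nf\bigr),\qquad
\widehat\beta_{f,n}:=\inf\set{\beta\ge0:\ T(f,\beta)\le\widehat T_{f,n}},
\]
with $\widehat\beta_{f,n}:=0$ if there is no exceedance. For $f=-1$ and $0<\widehat T_{f,n}<1$ this is the estimator of \citet{af11}. The one-sided \textit{informations} of $f$ are
\[
I_\pm(f,\beta):=\frac{M_\pm^2(f,\beta)}{T(f,\beta)}.
\]
We write $I(f,\beta)$ when they agree. In particular $I(-1,\beta)=I_1(\beta)$, and Lemma~\ref{lem:T} gives
\begin{equation}\label{eq:bounds}
\frac{I_+(f,\beta)}{I_1(\beta)}\le\min\left(a(f)\frac{\psi^2(0)}{\psi^2(\beta/2)},\ \frac1{a(f)}\right).
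\end{equation}

\begin{prop}\label{prop:normal}
Let $\beta_n\to\beta_0>0$ and $f_n\in\F$ satisfy
\[
P_{\beta_n}(\bfX>c_nf_n)=c_nT(f_n,\beta_n)\bigl(1+o(k_n^{-1/2})\bigr).
\]
Suppose that $I_\pm(f_n,\beta)\to I\in(0,\infty)$ uniformly for $\abs{\beta-\beta_n}\le r_n$, where $r_n\to0$ and $k_n^{1/2}r_n\to\infty$. Then, under $P_{\beta_n}$,
\[
k_n^{1/2}\bigl(\widehat\beta_{f_n,n}-\beta_n\bigr)\to_DN(0,1/I).
\]
\end{prop}

\begin{proof}
By \eqref{eq:bounds} and Lemma~\ref{lem:T}(i), $a(f_n)$ and $T(f_n,\beta_n)$ are bounded away from zero. The central limit theorem for binomial variables yields
\[
2k_n^{1/2}\bigl(\widehat T_{f_n,n}^{1/2}-T(f_n,\beta_n)^{1/2}\bigr)\to_DN(0,1).
\]
The function $2T(f_n,\cdot)^{1/2}$ is nonincreasing. On $[\beta_n-r_n,\beta_n+r_n]$ it is Lipschitz, with one-sided derivatives $-I^{1/2}+o(1)$ uniformly. With probability tending to one, $\widehat\beta_{f_n,n}$ therefore lies in this interval and solves $T(f_n,\beta)=\widehat T_{f_n,n}$. The displayed quantity then equals $-(I^{1/2}+o(1))k_n^{1/2}(\widehat\beta_{f_n,n}-\beta_n)$.
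\end{proof}

By Lemma~\ref{lem:T}(iii) this applies to a fixed $f$ and $\beta_n=\beta_0$ whenever \eqref{cond:C} holds, $k_nc_n^{2\delta}\to0$, and $I(f,\beta_0)$ exists and is positive. The asymptotic variance is then $1/I(f,\beta_0)$. We are thus led to
\[
I^*(\beta):=\sup_{f\in\F}I_+(f,\beta),\qquad I_*(\beta):=\sup_{f\in\F}I_-(f,\beta).
\]
Clearly $I_1\le I_*\le I^*$. Every $\abs f$ is an increasing limit of positive continuous functions, so the continuous functions are dense in $\F$. By lower semicontinuity, they already give the supremum $I_*$.

\begin{prop}\label{prop:envelope}
\begin{itemize}
\item[(i)] The supremum $I^*(\beta)$ is attained for each $\beta>0$, and $I^*$ is upper semicontinuous.
\item[(ii)] We have $I_*(\beta)=I^*(\beta)$ for all but countably many $\beta$.
\item[(iii)] If $\psi$ has a continuous negative derivative on $(0,\infty)$, then $I_*=I^*$ everywhere.
\end{itemize}
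\end{prop}

\begin{proof}
By \eqref{eq:bounds}, only functions with $a(f)\ge\psi^2(\beta/2)/\psi^2(0)$ can compete with $f=-1$. Locally in $\beta$ we therefore maximize an upper semicontinuous function over a fixed compact set, which proves (i). Lemma~\ref{lem:T}(iv) gives $I^*(\beta)\le\liminf_{\beta'\downarrow\beta}I_*(\beta')$, so (ii) follows from \eqref{eq:countable}.

For (iii), fix $f$ and $\beta$, and put $f_\varepsilon:=-\abs f^{1-\varepsilon}$. Then $G_{f_\varepsilon}=\set{(t,v^{1-\varepsilon}):(t,v)\in G_f}$, and $f_\varepsilon\to f$ as $\varepsilon\downarrow0$. It suffices to show that $M_-(f_\varepsilon,\beta)\to M_+(f,\beta)$.

Let $y<m$ be a point at which the monotone functions $A$ and $B$ of $f$ are differentiable. Uniformly on $G_f$,
\[
\beta t+w(y/v^{1-\varepsilon})=\beta t+w(y/v)+\varepsilon g(v)+o(\varepsilon),\qquad g(v):=\frac yv\,w'(y/v)\log v.
\]
Hence every cluster point of minimizers of the left-hand side attains $B(y)$, and it minimizes $g$ among the points that do so. If $(t,v)$ attains $B(y)$, then $\beta t+w(\cdot/v)-B(\cdot)$ has a minimum at $y$. Thus $w'(y/v)/v=B'(y)<0$, and $g(v)=yB'(y)\log v$ at all such points. The cluster point therefore has the largest $v$, and so the smallest $t$, among the points attaining $B(y)$. In the same way the perturbation selects the largest $t$ among the points attaining $A(y)$. So $D_-(y)$ for $f_\varepsilon$ converges to $D_+(y)$ for $f$, and dominated convergence completes the proof.
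\end{proof}

A best threshold function thus exists for each single value of $\beta$. The problem of \citet{af11} asks for one that depends on $\psi$ only. Call $f\in\F$ \textit{optimal} if $I_+(f,\beta)=I^*(\beta)$ for all $\beta>0$, and put
\[
\Gamma(\psi):=\sup_{\beta>0}\frac{I^*(\beta)}{I_1(\beta)}\in[1,\infty].
\]
The next theorem solves the problem.

\begin{theorem}\label{thm:optimal}
\begin{itemize}
\item[(i)] Every $f\in\F$ satisfies
\[
\inf_{\beta>0}\frac{I_+(f,\beta)}{I^*(\beta)}\le\min\bigl(a(f),\Gamma(\psi)^{-1/2}\bigr).
\]
An optimal threshold function therefore exists if and only if $\Gamma(\psi)=1$, and then $f=-1$ is the only one.
\item[(ii)] Under \eqref{cond:S} we have $I_*=I^*=I_1$. In particular, the constant is optimal for all log-concave densities and all Student densities.
\item[(iii)] For each $b>1$ there is an $f\in\F$ with a single discontinuity such that
\begin{equation}\label{eq:gain}
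\frac{I_-(f,2b)}{I_1(2b)}\ge2\psi(1)R(b)\left(1-\frac{\psi(b+1)}{\psi(b)}\right)^2.
\end{equation}
There are infinitely differentiable densities, with $\psi'<0$ on $(0,\infty)$, for which $\Gamma(\psi)=\infty$. For these the infimum in \textup{(i)} is zero for every $f$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Letting $\beta\downarrow0$ in the first bound of \eqref{eq:bounds} shows that the infimum is at most $a(f)$. By the second bound it is at most $1/(a(f)\Gamma(\psi))$. Hence it is at most the geometric mean $\Gamma(\psi)^{-1/2}$ of these two numbers. Finally, $a(f)=1$ means $f=-1$.

(ii) Let $s_0\in[0,\beta]$ maximize $h$, and put $s:=\max(s_0,\beta-s_0)$. Then $M_+\le h(s_0)\le\psi(s)$. Lemma~\ref{lem:S} and \eqref{eq:I1} give
\[
I_+(f,\beta)=M_+\cdot\frac{M_+}T\le\frac{\psi(s)}{R(s)+R(\beta-s)}\le\frac{\psi(\beta/2)}{2R(\beta/2)}=I_1(\beta).
\]

(iii) Put $\beta:=2b$ and $a:=\psi(b)/\psi(1)<1$. Let $f(1/2):=-a$, and $f:=-1$ elsewhere. If $\psi(b+1)<y<\psi(b)$, then $b<w(y)<b+1$ and $w(y/a)>1$. Therefore
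\[
B(y)=\min\bigl(w(y),\,b+w(y/a)\bigr)=w(y),
\]
and this value is attained only at $t=0$. By symmetry, $A(y)=\beta-w(y)<B(y)$ is attained only at $t=1$. So $y<m$ and $D_-(y)=1$. It follows that $M_-\ge\psi(b)-\psi(b+1)$. Together with $T\le a$ this is \eqref{eq:gain}.

Now choose an even, infinitely differentiable function $\psi$ with $\psi'<0$ on $(0,\infty)$ and
\[
\psi(2^j)=C4^{-j},\qquad\psi(2^j+1)=\tfrac12C4^{-j},\qquad j\ge1.
\]
It is integrable, and multiplication by a constant makes it a density. We have $R(2^j)\ge2^j\psi(2^{j+1})/\psi(2^j)=2^{j-2}$. For $b=2^j$ the right-hand side of \eqref{eq:gain} is thus at least $2^{j-3}\psi(1)$, which is unbounded.
\end{proof}

Large gains occur for familiar densities as well.

\begin{exam}
Let $\psi$ be the mixture of the $N(0,1)$ and $N(0,\sigma^2)$ densities with equal weights. As $\sigma\to\infty$, $\psi$ tends pointwise to half the standard normal density, and the limit of $\Psi(-b)$ exceeds $1/4$. The limit of the right-hand side of \eqref{eq:gain} therefore exceeds
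\[
\tfrac12e^{(b^2-1)/2}\bigl(1-e^{-b-1/2}\bigr)^2 .
\]
For $b=3$ this is larger than $25$. Fix a large $\sigma$. By lower semicontinuity, one fixed $f$ satisfies $I_-(f,\beta)>25I_1(\beta)$ on an open interval around $\beta=6$. Suppose \eqref{cond:C} and $k_nc_n^{2\delta}\to0$. For all but countably many $\beta$ in this interval, $\widehat\beta_{f,n}$ then has less than $1/25$ of the asymptotic variance of the estimator with constant threshold.
\end{exam}

One may prefer to compare thresholds that produce the same expected number of exceedances. The relevant quantity is then the information per exceedance,
\[
J(f,\beta):=\frac{I_+(f,\beta)}{T(f,\beta)}=\left(\frac{M_+(f,\beta)}{T(f,\beta)}\right)^2,
\]
which does not depend on the scale of $f$. The answer to the problem is negative in general for this criterion too.

\begin{cor}\label{cor:J}
\begin{itemize}
\item[(i)] If some $f\in\F$ maximizes $J(\cdot,\beta)$ for all $\beta$, then so does the constant, and $\Gamma(\psi)=1$.
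\item[(ii)] If \eqref{cond:S} holds and $R$ is convex on $[0,\infty)$, the constant maximizes $J(\cdot,\beta)$ for all $\beta$. For log-concave $\psi$, convexity of $R$ on $[0,\infty)$ is also necessary.
\item[(iii)] The assumptions of \textup{(ii)} hold for the normal, the Laplace and all Student densities.
\end{itemize}
\end{cor}

\begin{proof}
(i) By Lemma~\ref{lem:T}(i), for all $b>0$,
\[
\int_0^bJ(f,\beta)^{1/2}\,d\beta=\log\frac{a(f)}{T(f,b)}\le\log\frac1{\vartheta(b)}=\int_0^bJ(-1,\beta)^{1/2}\,d\beta.
\]
Since $J(f,\cdot)\ge J(-1,\cdot)$ and both functions are right continuous, they coincide. Every $g\in\F$ then satisfies $I_+(g,\beta)=M_+(g,\beta)J(g,\beta)^{1/2}\le\psi(\beta/2)J(-1,\beta)^{1/2}=I_1(\beta)$.

(ii) Sufficiency follows from Lemma~\ref{lem:S}(i), because $J(-1,\beta)=(2R(\beta/2))^{-2}$. For necessity, let $s\in[0,\beta]$ and $f(t):=-\mu/\psi(s-\beta t)$, with $\mu>0$ so small that $f\in\F$. Log-concavity gives $h(x)=\mu\psi(x)/\psi(s)$ for $x\ge s$, and $h(x)=\mu\psi(x-\beta)/\psi(s-\beta)$ for $x\le s$. So $m=\mu$, $B$ is attained at $t=0$, and $A$ is attained at $t=1$. Hence $M_+=\mu$ and $T=\mu(R(s)+R(\beta-s))$. If the constant maximizes $J$ for all $\beta$, the continuous function $R$ is therefore midpoint convex, and so convex.

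(iii) In the three cases $\rho=1/\phi'$ equals $1/x$, $1$ and $(\nu+x^2)/((\nu+1)x)$, respectively. These functions are convex. As $(\log W')'=\rho'\circ W$, the function $W'$ is log-convex. Consequently
\[
1+R'(x)=\frac{R(x)}{\rho(x)}=\int_0^\infty e^{-z}\,\frac{W'(\phi(x)+z)}{W'(\phi(x))}\,dz
\]
is nondecreasing in $x$.
\end{proof}

\section{LAN of Exceedances and Efficiency}\label{sec:lan}

Fix $f\in\F$ and $\beta_0>0$, and put $T_0:=T(f,\beta_0)$. The exceedances over $c_nf$ are recorded by the point process
\[
N_{n,f}:=\sum_{i=1}^n\varepsilon_{S_f(\bfX^{(i)})/c_n}\bigl(\,\cdot\cap[0,1)\bigr),
\]
where $\varepsilon_x$ is the unit mass at $x$. Under $P_\beta$ its total mass $\tau(n)$ is binomial with parameters $n$ and $p_n(\beta):=P_\beta(\bfX>c_nf)$. Given $\tau(n)$, its points are iid with law $Q_{n,\beta}$, the conditional law of $S_f(\bfX)/c_n$ given $\bfX>c_nf$. If $p_n(\beta)=0$, the law $Q_{n,\beta}$ is arbitrary.

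Let $\Pi_{n,\beta}$ be the law of $N_{n,f}$. Let $L_n(\beta\mid\beta_0)$ be the logarithm of the $\Pi_{n,\beta_0}$-density of the absolutely continuous part of $\Pi_{n,\beta}$, evaluated at $N_{n,f}$. We write $H^2(Q,Q'):=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ and
\[
Z_n:=\frac{\tau(n)-np_n(\beta_0)}{(k_nT_0)^{1/2}},\qquad\beta_n(\xi):=\beta_0+\xi k_n^{-1/2},\quad\xi\in\R.
\]

Some statements use the following density version of \eqref{cond:C}. For some $c_0>0$, the law of $S_f(\bfX)$ under $P_\beta$ has on $[0,c_0)$ a Lebesgue density of the form
\begin{equation}\label{cond:U}\tag{U}
x\mapsto T(f,\beta)\bigl(1+O(x^\delta)\bigr),\qquad\text{uniformly for }f\in\F\text{ and }\beta\text{ near }\beta_0.
\end{equation}
It implies \eqref{cond:C} with the same uniformity.

Condition \eqref{cond:U} holds for the construction used by \citet{af11}. To see this, put $\bar\psi(s):=\max_t\psi(s-\beta t)$ and $\mu:=\int\bar\psi=1+\beta\psi(0)$. Let the random variable $\sigma$ have density $\bar\psi/\mu$, and put $\bfZ:=(\mu\psi(\sigma-\beta t)/\bar\psi(\sigma))_{t\in[0,1]}$. Let $Y>0$ be independent of $\sigma$, with a density $q(u)=1+O(u^\delta)$ near zero, and put $\bfX:=-Y/\bfZ$. Then $S_f(\bfX)=Y/\zeta$, where $\zeta:=\min(\abs f\bfZ)\in(0,\mu]$ has mean $T(f,\beta)$. The density of $S_f(\bfX)$ near zero is $E(\zeta q(x\zeta))$, which has the required form. A uniform $Y$ on $(0,1)$ yields a GPP.

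\begin{theorem}\label{thm:lan}
Suppose that $p_n(\beta_0)/c_n\to T_0$. Then $Z_n\to_DN(0,1)$ under $P_{\beta_0}$, and the following holds.
\begin{itemize}
\item[(i)] Let $\beta_n$ be any sequence of parameters and $\lambda\in\R$. The expansion
\begin{equation}\label{eq:lan}
L_n(\beta_n\mid\beta_0)=\lambda Z_n-\frac{\lambda^2}2+o_{P_{\beta_0}}(1)
\end{equation}
holds if and only if
\begin{gather}
(k_nT_0)^{1/2}\left(\frac{p_n(\beta_n)}{p_n(\beta_0)}-1\right)\to\lambda,\label{eq:A}\\
k_nH^2(Q_{n,\beta_n},Q_{n,\beta_0})\to0.\label{eq:B}
\end{gather}
\item[(ii)] Let \eqref{cond:C} hold for the given $f$, uniformly for $\beta$ near $\beta_0$, and let $k_nc_n^{2\delta}\to0$. Then $\beta_n=\beta_n(\xi)$ satisfies \eqref{eq:A} with
\[
\lambda=-\xi I_+(f,\beta_0)^{1/2}\quad\text{for }\xi\ge0,\qquad
\lambda=-\xi I_-(f,\beta_0)^{1/2}\quad\text{for }\xi<0.
\]
\item[(iii)] Suppose \eqref{cond:U} and $k_nc_n^{2\delta}\to0$. Then $(\Pi_{n,\beta_n(\xi)})_{\xi\in\R}$ is LAN if and only if $I_-(f,\beta_0)=I_+(f,\beta_0)$. In this case
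\[
L_n(\beta_n(\xi)\mid\beta_0)=-\xi I(f,\beta_0)^{1/2}Z_n-\frac{\xi^2}2I(f,\beta_0)+o_{P_{\beta_0}}(1),
\]
where zero information is allowed. For each $f$ this is so at all but countably many $\beta_0$, and at every $\beta_0$ if $\log\psi$ is strictly concave.
\end{itemize}
\end{theorem}

\begin{proof}
The convergence of $Z_n$ is the central limit theorem for binomial variables.

(i) Put $p_0:=p_n(\beta_0)$, $p_1:=p_n(\beta_n)$, $\eta:=\lambda(k_nT_0)^{-1/2}$ and $\tilde p:=p_0(1+\eta)$. Let $\widetilde\Pi_n$ be the law of the point process with a binomial $B(n,\tilde p)$ number of iid points from $Q_{n,\beta_0}$. It is dominated by $\Pi_{n,\beta_0}$, and Taylor expansion of its loglikelihood ratio gives
\begin{align*}
\widetilde L_n&=\tau(n)\log(1+\eta)+(n-\tau(n))\log\Bigl(1-\frac{p_0\eta}{1-p_0}\Bigr)\\
&=\eta\,\frac{\tau(n)-np_0}{1-p_0}-\frac{\tau(n)\eta^2}2+o_{P_{\beta_0}}(1)
=\lambda Z_n-\frac{\lambda^2}2+o_{P_{\beta_0}}(1).
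\end{align*}
The variables $\exp(\widetilde L_n)$ have mean one and converge in distribution to a positive variable with mean one. Hence they are uniformly integrable. Write $L_n:=L_n(\beta_n\mid\beta_0)$, and let $\Delta_n$ be the variational distance between $\widetilde\Pi_n$ and $\Pi_{n,\beta_n}$. Then
\[
\Delta_n=E_{\beta_0}\bigl(e^{\widetilde L_n}-e^{L_n}\bigr)^+,\qquad
E_{\beta_0}\bigl|e^{\widetilde L_n}-e^{L_n}\bigr|\le2\Delta_n.
\]
So \eqref{eq:lan} is equivalent to $\Delta_n\to0$, that is, to the convergence of the Hellinger affinity of these two laws to one.

Let $H^2$ be the squared distance in \eqref{eq:B}. Summing over the number of points, we find that the affinity equals
\[
\Bigl(\sqrt{(1-p_1)(1-\tilde p)}+\sqrt{p_1\tilde p}\,(1-H^2/2)\Bigr)^n=(1-d_n/2)^n,
\]
where
\[
d_n=\bigl(\sqrt{p_1}-\sqrt{\tilde p}\bigr)^2+\bigl(\sqrt{1-p_1}-\sqrt{1-\tilde p}\bigr)^2+\sqrt{p_1\tilde p}\,H^2.
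\]
It tends to one if and only if $nd_n\to0$. The first term of $d_n$ is $o(1/n)$ if and only if $p_1/\tilde p=1+o(k_n^{-1/2})$, which is \eqref{eq:A}. In that case the second term is eventually at most the first, and $n\sqrt{p_1\tilde p}\sim k_nT_0$. This proves (i).

(ii) We have $p_n(\beta_n)/p_n(\beta_0)=T(f,\beta_n)/T_0+o(k_n^{-1/2})$. Now apply Lemma~\ref{lem:T}(ii).

(iii) By \eqref{cond:U}, $Q_{n,\beta}$ has a density $1+O(c_n^\delta)$ on $[0,1)$, uniformly for $\beta$ near $\beta_0$. This gives \eqref{eq:B}. Thus \eqref{eq:lan} holds with $\lambda$ from (ii), which is LAN if $I_-=I_+$. Otherwise the limit laws of $L_n$ for $\xi=1$ and $\xi=-1$ have different variances, which excludes LAN with any central sequence. The last assertion is Lemma~\ref{lem:diff}.
\end{proof}

Part (i) uses no property of $\psi$ other than $T_0>0$, and it contains Theorem~4.1 of \citet{af11}. There $f=-1$, the parameter is $\vartheta=\vartheta(\beta)$, and $T_0=\vartheta_0$. Their condition (D) requires that the ratio of the densities of $S_f(\bfX)/c$ under $\vartheta$ and $\vartheta_0$ be
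\[
1+L(\vartheta-\vartheta_0)+o(\abs{\vartheta-\vartheta_0})+O(c^\gamma),
\]
uniformly on $(0,1)$. For $\vartheta_n=\vartheta_0+\xi k_n^{-1/2}$ and $k_nc_n^{2\gamma}\to0$ this equals $1+L\xi k_n^{-1/2}+o(k_n^{-1/2})$. Integration gives \eqref{eq:A} with $\lambda=\xi L\vartheta_0^{1/2}$. The ratio of the conditional densities is then $1+o(k_n^{-1/2})$, which gives \eqref{eq:B}. Their further assumption $k_nc_n^{2\delta}\to0$ is thus not needed for LAN. It serves only to replace $np_n(\beta_0)$ by $k_n\vartheta_0$ in $Z_n$.

Theorem~\ref{thm:lan} identifies $I(f,\beta_0)$ as the information in the exceedances over one fixed threshold function. We finally let the statistician choose the thresholds. A \textit{threshold rule} consists of random elements $f_1,\dots,f_n$ of $\F$ and produces the data
\[
Y_i:=\min\bigl(1,\,S_{f_i}(\bfX^{(i)})/c_n\bigr),\qquad1\le i\le n.
\]
Here $f_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and of an independent auxiliary variable whose law is free of $\beta$. The rule may depend on $n$. An estimator $\widetilde\beta_n$ is a measurable function of $Y_1,\dots,Y_n$ and the auxiliary variable. It is \textit{regular} if $k_n^{1/2}(\widetilde\beta_n-\beta_n(\xi))$ has, under $\beta_n(\xi)$, a limit law that does not depend on $\xi$.

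The following two-stage rule does not use $\beta_0$. Put $n_1:=\lceil nk_n^{-1/2}\rceil$ and $r_n:=k_n^{-1/8}$. Both stages use the level $c_n$.
\begin{enumerate}
\item Compute the estimator of Section~\ref{sec:est} with $f=-1$ from the first $n_1$ observations. Round it to a nearest point $\bar\beta$ of $\set{jr_n:j=3,4,\dots}$, and put $\Theta:=[\bar\beta-2r_n,\bar\beta+2r_n]$.
\item For each of the countably many possible intervals $\Theta$, fix in advance an $f_\Theta\in\F$ with
\[
\inf_{\beta\in\Theta}I_-(f_\Theta,\beta)\ge\sup_{f\in\F}\inf_{\beta\in\Theta}I_-(f,\beta)-r_n.
\]
Let $\widehat\beta_n^*$ be the estimator of Section~\ref{sec:est} with $f=f_\Theta$, computed from the remaining $n-n_1$ observations.
\end{enumerate}

\begin{theorem}\label{thm:efficient}
Let $k_nc_n^{2\delta}\to0$.
\begin{itemize}
\item[(i)] Suppose \eqref{cond:U}. For all threshold rules, all estimators $\widetilde\beta_n$ and all $r>0$,
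\[
\liminf_{n\to\infty}\ \sup_{\abs\xi\le r}E_{\beta_n(\xi)}\min\Bigl(k_n\bigl(\widetilde\beta_n-\beta_n(\xi)\bigr)^2,4r^2\Bigr)\ge\frac1{I^*(\beta_0)+\pi^2/r^2}.
\]
The limit law of a regular estimator has variance at least $1/I^*(\beta_0)$.
\item[(ii)] Let \eqref{cond:C} hold uniformly for $f\in\F$ and $\beta$ near $\beta_0$, and let $I_*(\beta_0)=I^*(\beta_0)$. For every sequence $\beta_n\to\beta_0$ we have, under $P_{\beta_n}$,
\[
k_n^{1/2}\bigl(\widehat\beta_n^*-\beta_n\bigr)\to_DN\left(0,\frac1{I^*(\beta_0)}\right).
\]
So $\widehat\beta_n^*$ is regular and attains both bounds in \textup{(i)}, the first as $r\to\infty$.
\end{itemize}
\end{theorem}

By Proposition~\ref{prop:envelope} and Theorem~\ref{thm:optimal}(ii), the condition $I_*(\beta_0)=I^*(\beta_0)$ excludes at most countably many $\beta_0$. It excludes none if $\psi'$ is continuous and negative on $(0,\infty)$, or if \eqref{cond:S} holds.

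\begin{proof}
(i) Let $P_\beta^\circ$ be the law of the data if, given the past, $Y_i$ has the constant density $\pi_i:=c_nT(f_i,\beta)$ on $[0,1)$ and mass $1-\pi_i$ at $1$. By \eqref{cond:U}, the $\chi^2$-divergence of the true conditional law from this one is $O(c_n^{1+2\delta})$, uniformly in the past and for $\beta$ near $\beta_0$. It bounds the conditional Kullback--Leibler divergence. By the chain rule, the divergence of the joint laws is $O(k_nc_n^{2\delta})=o(1)$. By Pinsker's inequality we may therefore work under $P_\beta^\circ$, as the loss is bounded.

With $e_i:=1(Y_i<1)$, the likelihood under $P_\beta^\circ$ is $\prod_i\pi_i^{e_i}(1-\pi_i)^{1-e_i}$. It is Lipschitz in $\beta$. Its logarithm has the right derivative
\[
-\sum_{i=1}^n\frac{e_i-\pi_i}{\pi_i(1-\pi_i)}\,c_nM_+(f_i,\beta).
\]
This is a sum of martingale differences. It has mean zero and variance
\[
\sum_{i=1}^nE_\beta^\circ\,\frac{c_nI_+(f_i,\beta)}{1-\pi_i}\le\frac{k_nI^*(\beta)}{1-c_n}.
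\]
The Fisher information for the parameter $\xi$ is thus $\mathcal I_n(\xi)\le I^*(\beta_n(\xi))/(1-c_n)$.

We use van Trees' inequality in the form of \citet{gl95}. Suppose the likelihood is absolutely continuous in $\xi$, the score has mean zero, and the prior density $g$ on a compact interval is absolutely continuous and vanishes at the endpoints. Then the Bayes quadratic risk of every estimator is at least $\bigl(\int\mathcal I_n\,g+\int g'^2/g\bigr)^{-1}$.

Take $g(\xi):=r^{-1}\cos^2(\pi\xi/(2r))$ on $[-r,r]$, for which $\int g'^2/g=\pi^2/r^2$. Apply the inequality to the projection of $k_n^{1/2}(\widetilde\beta_n-\beta_0)$ onto $[-r,r]$, whose squared error is at most the truncated loss. Since $I^*$ is upper semicontinuous,
\[
\liminf_{n\to\infty}\int_{-r}^rE_{\beta_n(\xi)}\min\Bigl(k_n\bigl(\widetilde\beta_n-\beta_n(\xi)\bigr)^2,4r^2\Bigr)g(\xi)\,d\xi\ge\frac1{I^*(\beta_0)+\pi^2/r^2}.
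\]
This implies the first claim. If $\widetilde\beta_n$ is regular with limit law $\Lambda$, the integral converges to $\int\min(x^2,4r^2)\,\Lambda(dx)$. Letting $r\to\infty$ gives $\int x^2\,\Lambda(dx)\ge1/I^*(\beta_0)$. The same applies to $\widetilde\beta_n-bk_n^{-1/2}$ for every $b\in\R$, which proves the bound on the variance.

(ii) We have $n_1c_n\sim k_n^{1/2}$ and $(n-n_1)c_n\sim k_n$. By Proposition~\ref{prop:normal} the error of the first-stage estimator is of order $k_n^{-1/4}=o(r_n)$ in probability. Hence $|\bar\beta-\beta_n|\le r_n$ with probability tending to one. At most three grid points satisfy this inequality, and the two subsamples are independent. It is therefore enough to treat a deterministic sequence of such grid points.

Let $\Theta_n$ be the corresponding intervals. They contain $[\beta_n-r_n,\beta_n+r_n]$ and shrink to $\beta_0$. For each fixed $f\in\F$, the choice of $f_{\Theta_n}$ and the lower semicontinuity of $I_-(f,\cdot)$ give
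\[
\liminf_{n\to\infty}\inf_{\beta\in\Theta_n}I_-(f_{\Theta_n},\beta)\ge\liminf_{n\to\infty}\inf_{\beta\in\Theta_n}I_-(f,\beta)\ge I_-(f,\beta_0).
\]
So the left-hand side is at least $I_*(\beta_0)=I^*(\beta_0)$. Upper semicontinuity of $I^*$ gives
\[
\limsup_{n\to\infty}\sup_{\beta\in\Theta_n}I_+(f_{\Theta_n},\beta)\le I^*(\beta_0).
\]
Thus $I_\pm(f_{\Theta_n},\cdot)\to I^*(\beta_0)>0$ uniformly on $\Theta_n$, and Proposition~\ref{prop:normal} yields the normal limit. As this limit holds along every sequence $\beta_n\to\beta_0$, the truncated risks converge uniformly for $\abs\xi\le r$. Their limit tends to $1/I^*(\beta_0)$ as $r\to\infty$.
\end{proof}

Proposition~\ref{prop:normal} and Theorems~\ref{thm:optimal} and~\ref{thm:efficient} together show how far the efficiency result of \citet{af11} extends.

\begin{cor}
Suppose \eqref{cond:U} and $k_nc_n^{2\delta}\to0$. Under \eqref{cond:S}, and so in all three one-dimensional models of \citet{dhp06}, the estimator $\widehat\beta_{-1,n}$ has minimum asymptotic variance among the regular estimators based on arbitrary threshold rules. For general $\psi$ and $I_*(\beta_0)=I^*(\beta_0)$, its efficiency relative to $\widehat\beta_n^*$ is $I_1(\beta_0)/I^*(\beta_0)$. For the densities in Theorem~\ref{thm:optimal}\textup{(iii)} this ratio has infimum zero over $\beta_0>0$.
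\end{cor}

Like the bound of \citet{af11}, the bounds above concern exceedance data with one threshold function per observation. They do not apply to estimators that use complete paths. For normal $\psi$ and $\bfX=-Y/\bfZ$, for instance, $t\mapsto\log\abs{X_t}$ is a parabola with second derivative $\beta^2$, so a single path determines $\beta$.

\end{document}
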